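\documentclass[11pt]{article}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gr}{\Gamma_{\mathrm{refl}}}
\newcommand{\Ga}{\Gamma_{\mathrm{abs}}}
\newcommand{\Gc}{\Gamma_{\mathrm{c}}}
\newcommand{\Qc}{Q_{\mathrm{c}}}
\newcommand{\Sc}{\Sigma_{\mathrm{c}}}
\newcommand{\gx}{g_{\mathrm{exit}}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}

\title{The Sharp Growth Threshold for a Monotone Meshfree Hamilton--Jacobi--Bellman Scheme on Polygons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
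We determine how far the convergence theorem of Wang and Peng for a monotone meshfree Hamilton--Jacobi--Bellman (HJB) scheme on planar polygons extends beyond quadratic growth. We keep their prescribed density, constant diffusion, convexity and structure condition, and allow growth $|p|^2\ell(|p|)$ with $\ell$ nondecreasing. Comparison off the vertices, and convergence on all admissible clouds, hold throughout this class if and only if
\[
\int^\infty\frac{\mathrm{d}p}{p\,\ell(p)\log p}=\infty .
\]
Thus $|p|^2(\log\log|p|)^\beta$ is allowed exactly when $\beta\le1$. Beyond the threshold, on explicit quasi-uniform clouds in the reflecting unit square, the scheme fails to converge to a smooth solution at a fixed distance from the vertices. The cause is a group of five nodes at one corner. For every such growth we prove a lower error bound, and an upper bound of the same form for $C^3$ solutions with reflecting walls. For the quadratic Hamiltonian, the worst-case spatial error on these solutions away from the vertices has exact order $1/\log(1/h)$.
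\end{abstract}

\tableofcontents

\section{Introduction}

In a mean field game \cite{LL}, an agent who responds to a given population solves a Hamilton--Jacobi--Bellman (HJB) equation. Crowd models pose this equation on floor plans, with reflecting walls, exits and corners. Monotone schemes converge through the argument of Barles and Souganidis \cite{BS}, which needs a comparison principle for the inequalities that the scheme passes to the limit. Monotone treatments of oblique boundary conditions are given in \cite{CCDS,XY}, and positive stencils on scattered points in \cite{Sei,YT}.

Wang and Peng \cite{WP} recently built a monotone meshfree scheme on polygons that asks for no consistency at the vertices. A node near a vertex that admits no stencil takes the value of a neighbor. They show that comparison survives the removal of the vertices if the Hamiltonian is convex and grows at most quadratically, and they deduce convergence off the vertices, without a rate \cite[Thm.~4.4]{WP}. Their first-order estimate for smooth solutions assumes that there are no mirror rows and that no stencil reads a copied value \cite[Rem.~B.4]{WP}.

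The vertices can be ignored because normally reflected Brownian motion misses them \cite{VW}, and a control of finite quadratic cost cannot change this. A related removability theorem, for sets of zero capacity and quadratic gradient terms, is due to Brezis and Nirenberg \cite{BN}. For $q>2$, on the other hand, a multiple of $|x|^{(q-2)/(q-1)}$ is a well-known bounded singular solution of $\Delta v=|\nabla v|^q$. See \cite{BGV} for isolated singularities with power growth. These facts do not locate the transition between the two regimes. Nor do they say whether a scheme that is consistent off the vertices ever picks up a singularity.

We answer both questions. The threshold is suggested by the radial equation $\Delta v=|\nabla v|^2\ell(|\nabla v|)$. With $s=\log(1/r)$, the flux $J=rv'$ satisfies $\mathrm{d}(1/J)/\mathrm{d}s=\ell(J/r)$, so $J$ is roughly $1/(s\ell(e^s))$, and $v$ is bounded when $\int^\infty J\dd s<\infty$. The corresponding drift has size $1/(r\log(1/r))$, as for planar Brownian motion tilted by a point potential \cite{CM}. Table~\ref{tab} lists some consequences.

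\begin{table}[ht]
\centering\small
\caption{Growth of the Hamiltonian on the reflecting square. The modulus $\eps_A(h)$ of \eqref{eq:modulus} bounds the worst-case spatial error for smooth solutions, off the vertices, from below and from above, with different constants $A$.}\label{tab}
\begin{tabular}{lll}
\toprule
Growth & Comparison and convergence & $\eps_A(h)$\\
\midrule
$|p|^2$ & hold \cite{WP} & of order $1/\log(1/h)$\\
$|p|^2\log\log|p|$ & hold & $(\log(1/h))^{-e^{-A}+o(1)}$\\
$|p|^2(\log\log|p|)^\beta$, $\beta>1$ & fail & bounded below\\
$|p|^2\log|p|$, or $|p|^q$ with $q>2$ & fail & bounded below\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{The growth threshold.} The comparison and convergence theorems of \cite{WP} extend to growth $|p|^2\ell(|p|)$, with $\ell$ nondecreasing, exactly under the integral condition \eqref{eq:V}. Exits and re-entrant corners are included. If no vertex joins two reflecting sides, the weaker Bernstein--Nagumo condition suffices.
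\item \textbf{Clouds that realize the obstruction.} On the square we construct quasi-uniform clouds whose copy rows remove the diffusion at one node. One family meets all the conditions on clouds and rows in \cite[Thm.~4.4]{WP}. Another, for the fan search of \cite[Alg.~1]{WP}, is a uniform grid with five added nodes.
\item \textbf{The worst-case error.} For smooth solutions with reflecting walls, one family of moduli bounds the error from both sides. In particular, no algebraic rate can be added to \cite[Thm.~4.4]{WP}, and the vertices cannot be included in its conclusion.
\end{enumerate}

The logarithmic rate reflects the classical probability that planar Brownian motion hits a small disc \cite{Spi}. Our comparison proof follows the plan of \cite[Prop.~B.7]{WP}, which uses the convex combination of \cite{DL}. We replace its logarithmic change of unknown by one adapted to $\ell$, and treat the exits with a classical barrier of Bernstein type \cite{Ser}.

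\section{The boundary-value problem and the growth classes}

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz polygon with outward normal $\nu$. Its boundary consists of a relatively open exit $\Ga$ and a reflecting wall $\Gr$. The finite set $\Gc$ of \emph{vertices} consists of the corners and the junctions $\Gr\cap\overline{\Ga}$, and it cuts the boundary into \emph{sides}. As in \cite{WP}, every junction lies inside a straight part of $\partial\Omega$. We fix $D=\sigma^2/2>0$, rescale the horizon to $T=1$, and absorb the prescribed continuous density into the dependence on $(t,x)$. The problem is
\begin{equation}\label{eq:hjb}
\begin{gathered}
F[u]:=-\partial_tu-D\Delta u+H(t,x,\nabla u)=0,\\
\partial_\nu u=0\ \text{on }\Gr,\qquad u=\gx\ \text{on }\Ga,\qquad u(1,\cdot)=g_T,
\end{gathered}
\end{equation}
with $H(t,x,p)=\sup_{\alpha\in\mathcal A}\{-b(t,x,\alpha)\cdot p-\mathcal L(t,x,\alpha)\}$.

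\paragraph{Solution concept.}
Put $\Sc=([0,1]\times\Gc)\cup(\{1\}\times\overline{\Ga})$ and $\Qc=([0,1]\times\overline\Omega)\setminus\Sc$. Subsolutions and supersolutions are bounded, semicontinuous, and understood in the viscosity sense on $\Qc$. The terminal inequality is pointwise. The other inequalities are taken relative to $[0,1)$, with relaxed lateral conditions \cite[Sec.~7]{CIL}. \emph{Comparison off the vertices} means that every subsolution lies below every supersolution on $\Qc$.

\paragraph{Gauges and profiles.}
A \emph{gauge} is a continuous nondecreasing function $\ell:[0,\infty)\to(0,\infty)$. We consider the conditions
\begin{align}
\int_e^\infty\frac{\mathrm{d}p}{p\,\ell(p)\log p}&=\infty,\tag{V}\label{eq:V}\\
\int_e^\infty\frac{\mathrm{d}p}{p\,\ell(p)}&=\infty.\tag{N}\label{eq:N}
\end{align}
The second is the Bernstein--Nagumo condition, and \eqref{eq:V} implies it. For $A>0$ and $0<h<1$, define $\eps_A(h)$ by
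\begin{equation}\label{eq:modulus}
I\bigl(\eps_A(h),\log(1/h)\bigr)=A,\qquad
I(\eps,N):=\int_0^N\frac{\mathrm{d}s}{1/\eps+\Lambda(s)},\qquad \Lambda(s):=s\,\ell(e^s).
\end{equation}
This is possible because $I(\cdot,N)$ increases continuously from $0$ to $\infty$. We have $\eps_A(h)\ge A/\log(1/h)$. Condition \eqref{eq:V} says that $I(\eps,\infty)=\infty$ for all $\eps$. If it fails, $I(\eps,\infty)$ is finite and tends to $0$ with $\eps$. Hence, as $h\downarrow0$, $\eps_A(h)$ decreases to zero under \eqref{eq:V}, and to a positive limit otherwise.

A \emph{profile} is a convex function $G:\mathbb R\to[0,\infty)$ that vanishes on $(-\infty,0]$ and equals $p^2\ell(p)$ for $p\ge1$, where $\ell$ is a gauge. It is nondecreasing, and it is superadditive on $[0,\infty)$. The Hamiltonian $G(|p|)$ arises from $b=\alpha\in\mathbb R^2$ and $\mathcal L=G^*(|\alpha|)$. The conjugate $G^*$ is continuous and superlinear on $[0,\infty)$, with $G^*(0)=0$ and $G^*(\lambda)\le C(1+\lambda^2)$.

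\section{The meshfree scheme and its copy rows}

\subsection{Row construction}

We recall the construction of \cite[Sec.~3]{WP}. The \emph{pool} of an interior node $x_i$ is the set of nodes of $B(x_i,\delta_i)$ visible from $x_i$. The local fill distance $h_i$ is the supremum of the distance to the pool over the visible points of that ball, and $h=\max_ih_i$. A \emph{Laplacian row} consists of displacements $z_{ij}$ and weights $L_{ij}\ge0$ with
\[
\sum_jL_{ij}z_{ij}=0,\qquad\sum_jL_{ij}z_{ij}z_{ij}^{\top}=2\,\mathrm{Id}.
\]
A \emph{complete fan} is a set of rays $z_{ij}$ whose angular gaps are at most a fixed $\theta_+<\pi$. A drift is written as $b=\sum_j\lambda_{ij}z_{ij}$ on the two rays that bracket it, so that $\lambda_{ij}\ge0$ and $\sum_j\lambda_{ij}|z_{ij}|\le C|b|$. Set
\[
(\Delta_hW)_i=\sum_jL_{ij}(W_j-W_i),\qquad(A^bW)_i=\sum_j\lambda_{ij}(W_j-W_i).
\]
Each interior node takes the first available type below.
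\begin{enumerate}
\item[(P)] The pool provides a complete fan and a Laplacian row. The row of least norm is taken on a given initial stencil if one exists there, and otherwise on the pool.
\item[(D)] The nearest side is an exit within distance $\kappa\delta_i$, and the exit datum is imposed.
\item[(R)] A reflecting side lies within $\kappa\delta_i$, and the pool and its mirror images (\emph{ghosts}) provide a complete fan and a Laplacian row with $2\delta_i\sum_{\mathrm{ghosts}}L_{ij}s_{ij}\ge\gamma_0>0$. Here $s_{ij}$ is the distance from the ghost to the side. A ghost carries the value of its source.
\item[(X)] The node is refused.
\end{enumerate}
Nodes on the exit take the exit datum, and no node lies on the wall. Nodes of type (P) or (R) are \emph{dynamic}.

There are two rules for fans. The \emph{search rule} of \cite[Alg.~1]{WP}, with search radius $\delta_i$, accepts any complete fan. The \emph{cell rule} of \cite[Lem.~A.4, Thm.~4.4]{WP} takes one ray from each of several annular cells. We use the permitted choice of four cells
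\begin{equation}\label{eq:cells}
c_rh_i\le|z|\le C_rh_i,\qquad \arg z\in[22.5^\circ,67.5^\circ]+90^\circ j,\qquad j=0,1,2,3,
\end{equation}
where $C_r=1+1/\sin(\pi/8)\approx3.613$, $c_r=C_r-2$ and $\theta_+=135^\circ$.

\begin{definition}[Admissible family]
A family of clouds that becomes dense as $h\to0$ is \emph{admissible} if $c_\delta h\le\delta_i\le C_\delta h$, and every refused node lies within $C_{\mathrm v}h$ of $\Gc$ and carries a \emph{copy row} $U_i=U_{\iota(i)}$, where $x_{\iota(i)}$ is a dynamic node within $C_{\mathrm{cl}}h$ of it.
\end{definition}

This is local support together with (H3) in \cite{WP}. From now on, $c$ and $C$ denote positive constants independent of $h$ and $\Delta t$.

\subsection{Discrete HJB system}

We count time backward. With $\tau_k=k\Delta t$, the vector $U^k$ approximates $u(1-\tau_k,\cdot)$. At dynamic nodes the scheme is $F_h^{k,i}(U)=0$, where
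\[
F_h^{k,i}(W)=\frac{W_i^k-W_i^{k-1}}{\Delta t}-D(\Delta_hW^k)_i+H_{i,h}[W^k],\qquad
H_{i,h}[W]=\sup_\alpha\{-(A^bW)_i-\mathcal L\},
\]
and $b,\mathcal L$ are evaluated at $(1-\tau_{k-1},x_i,\alpha)$.

We use two elementary facts. First, let a function $W$ take equal values at each ghost and its source. Along the stencil segments, let $M_2$ bound its Hessian and let $M_3$ bound the Lipschitz constant of the Hessian. Taylor's formula and $\sum_jL_{ij}|z_{ij}|^2=4$ give
\begin{equation}\label{eq:cons}
|(\Delta_hW)_i-\Delta W(x_i)|\le ChM_3,\qquad|(A^bW)_i-b\cdot\nabla W(x_i)|\le ChM_2|b|.
\end{equation}

\begin{lemma}[Local discrete comparison]\label{lem:local}
Let $S$ be a set of dynamic nodes, and let $F_h^{k,i}(W)\le F_h^{k,i}(Z)$ for $x_i\in S$ and $k>k_0$. Suppose that $W\le Z$ on $S$ at level $k_0$, and at all later levels on the nodes outside $S$ that the rows of $S$ read. Then $W\le Z$ on $S$ for all $k\ge k_0$.
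\end{lemma}

\begin{proof}
Take the first level at which $W-Z$ is positive somewhere on $S$, and a node of $S$ where it is largest. There $\Delta_h(W-Z)\le0$, $A^b(W-Z)\le0$ for all $b$, and the time difference of $W-Z$ is positive. So $F_h(W)>F_h(Z)$, a contradiction.
\end{proof}

\subsection{Trapping families}

Say that a dynamic node $x_i$ \emph{links} to a node $x_j$ if $x_j-x_i$ is a ray of its fan, or if $L_{ij}\ge ch^{-2}$ for a constant $c$ fixed along the family.

\begin{definition}[Trapping family]
An admissible family on $\Omega=(0,1)^2$, with all sides reflecting, is \emph{trapping} if the following hold for small $h$.
\begin{enumerate}
\item[(T1)] Distinct nodes are at least $ch$ apart.
\item[(T2)] There is a dynamic node $x_*$, with $|x_*|\le Ch$, such that every node of positive weight in its Laplacian row copies $x_*$.
\item[(T3)] For each sufficiently large $K$, every node with $Kh\le|x_i|\le2Kh$ reaches $x_*$ in a number of links bounded independently of $h$.
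\end{enumerate}
\end{definition}

By (T2), the discrete solution has $\Delta_hU=0$ at $x_*$, although the row is positive and exact on quadratics. An agent who reaches $x_*$ can stay there without paying to cancel the noise.

\begin{proposition}[Existence of traps]\label{prop:trap}
Let the initial stencil consist of the four nearest neighbors, take ghosts across the nearest side, and let each refused node copy its nearest dynamic node.
\begin{enumerate}
\item[(i)] Under the search rule with $\theta_+=120^\circ$, there is a trapping family whose clouds are uniform grids with five added nodes.
\item[(ii)] Under the cell rule, there is a trapping family that meets all the conditions on clouds and rows in \cite[Thm.~4.4]{WP}.
\end{enumerate}
In both cases one ray of one fan is prescribed, and the other rays are arbitrary within the rule.
\end{proposition}

\begin{proof}[Sketch]
We surround $x_*$ by four close nodes. Each of them misses a sector or a cell in the direction of the corner, while $x_*$ has a complete fan. Appendix~\ref{app:trap} gives the coordinates and the verification.
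\end{proof}

\section{Growth threshold and error bounds at a prescribed density}

\paragraph{Standing hypotheses.}
We keep the labels of \cite{WP}. Only the growth bound is changed.
\begin{enumerate}
\item[(H1)] \emph{Data.} The function $g_T$ is continuous on $\overline\Omega$, and $\gx$ is bounded and continuous on $[0,1)\times\Ga$. The imposed nodal data are uniformly bounded. They converge uniformly to $g_T$, and to $\gx$ along data rows that approach a point of $[0,1)\times\Ga$.
\item[(H2)] \emph{Controls.} The functions $b,\mathcal L$ are continuous. The set $\mathcal A$ is compact, or it is closed and $\mathcal L/(1+|b|)\to\infty$ as $|\alpha|\to\infty$. For bounded test gradients, the continuous and discrete maximizers stay in a compact set independent of $h$.
\item[(H3)] \emph{Rows.} The family is admissible.
\item[(H4$_\ell$)] \emph{Growth and structure.} $H$ is convex in $p$ and, for a modulus $\omega$ and $\rho=|t-s|+|x-y|$,
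\[
H(t,x,p)\le C_0\bigl(1+|p|^2\ell(|p|)\bigr),\qquad H(t,x,p)-H(s,y,p)\le\omega(\rho)+C\rho|p|.
\]
\end{enumerate}

The following results of Wang and Peng use no growth bound.

\begin{proposition}[{\cite[Thm.~4.2, Prop.~4.3, App.~A.3, Lems.~B.5 and B.6]{WP}}]\label{prop:WP}
Under \textup{(H1)--(H3)}, discrete subsolutions lie below discrete supersolutions, and the scheme has a unique solution, bounded uniformly in $h$ and $\Delta t$. Its upper and lower half-relaxed limits are a subsolution and a supersolution of \eqref{eq:hjb} on $\Qc$.
\end{proposition}

\begin{theorem}[Growth threshold]\label{thm:main}
For a gauge $\ell$, the following are equivalent.
\begin{enumerate}
\item[(i)] Condition \eqref{eq:V} holds.
\item[(ii)] Comparison off the vertices holds for every problem \eqref{eq:hjb} satisfying \textup{(H1)}, \textup{(H2)} and \textup{(H4$_\ell$)}.
\item[(iii)] Every such problem has a unique bounded viscosity solution, and on every admissible family the scheme converges to it locally uniformly on $[0,1)\times(\overline\Omega\setminus\Gc)$ as $(h,\Delta t)\to0$.
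\end{enumerate}
On polygons where no vertex joins two reflecting sides, the conclusions of \textup{(ii)} and \textup{(iii)} already follow from \eqref{eq:N}.
\end{theorem}

\begin{proof}[Sketch]
There is an almost caloric function $\Psi$ that blows up at $\Sc$ and satisfies $|\nabla\Psi|\le e^{B\Psi}$. If $f$ is concave enough, $-f(\Psi)$ is a strict subsolution up to a time slope. Condition \eqref{eq:V} allows such an $f$ to be unbounded, which removes $\Sc$ from the comparison. The converse implications come from the next two results. The full proof is in Appendices~\ref{app:comp} and \ref{app:nec}.
\end{proof}

\begin{proposition}[Failure of comparison]\label{prop:fail}
Let $G$ be a profile whose gauge violates \eqref{eq:V}, and let some vertex of $\Omega$ join two reflecting sides. For $H=G(|p|)$ and zero data, there is a bounded supersolution on $\Qc$ that is negative on an open set, although $0$ is a solution.
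\end{proposition}

The proof is in Appendix~\ref{app:profile}. For the discrete lower bound, fix a smooth function $\phi_0$ with $0\le\phi_0'\le1$, equal to $r^2/4$ on $[0,\frac14]$ and constant on $[\frac12,\infty)$. On the reflecting unit square, put
\begin{equation}\label{eq:model}
\phi(x)=\phi_0(|x|),\qquad V=-D\Delta\phi+G(|\nabla\phi|),\qquad H=G(|p|)-V(x),\qquad g_T=\phi,
\end{equation}
with $b=\alpha$ and $\mathcal L=G^*(|\alpha|)+V(x)$. Hypotheses (H1), (H2) and (H4$_\ell$) hold, and $u=\phi$ is a smooth solution. In the next two theorems the terminal data are sampled exactly.

\begin{theorem}[Lower error bound]\label{thm:lower}
Let $G$ be any profile, with gauge $\ell$, and solve \eqref{eq:model} on a trapping family. There are $A,R,c,C>0$ such that, for all small $h$ and all $\Delta t\le\frac14$, the discrete solution at $t=0$ satisfies
\[
\phi(x_i)-U_i\ge c\,\eps_A(h)\quad\text{whenever }\ \tfrac R4\le|x_i|\le\tfrac R2,
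\qquad\text{and}\qquad \phi(x_*)-U_*\ge D-Ch .
\]
In particular, if \eqref{eq:V} fails, the error stays bounded away from zero on this fixed annulus.
\end{theorem}

\begin{proof}[Sketch]
The missing diffusion lowers the value at $x_*$ at rate $D$. Links carry a fixed part of this defect to the nodes at distance $Kh$. A radial discrete supersolution with flux of order $\eps$ carries it from there to distance $R$, and its total drop is controlled by $I(\eps,\log(1/h))$. See Appendix~\ref{app:lower}.
\end{proof}

\begin{theorem}[Upper error bound]\label{thm:upper}
Assume \textup{(H1)--(H3)} and \textup{(H4$_\ell$)}, with $\Ga=\emptyset$ and with $H$ Lipschitz in $t$, uniformly for bounded $p$. Let $u\in C^3([0,1]\times\overline\Omega)$ solve \eqref{eq:hjb} classically. There are $A,C>0$ such that, for small $h$, at all nodes and levels,
\[
|U_i^k-u(1-\tau_k,x_i)|\le C\,\eps_A(h)\bigl(1+|\log\dist(x_i,\Gc)|\bigr)+C\Delta t .
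\]
\end{theorem}

\begin{proof}[Sketch]
Within $h^{1/4}$ of a vertex we use only the uniform bound on $U$. Elsewhere the scheme is consistent, and we add to $u$ or subtract from it a radial barrier with flux of order $\eps_A(h)$. See Appendix~\ref{app:upper}.
\end{proof}

\section{Examples}

Write $N=\log(1/h)$.

\paragraph{The quadratic Hamiltonian.}
For $G(p)=p^2/2$ we have $I(\eps,N)=2\log(1+\eps N/2)$, so $\eps_A(h)=2(e^{A/2}-1)/N$. Problem \eqref{eq:model} and the family of Proposition~\ref{prop:trap}(ii) satisfy all the hypotheses of \cite[Thm.~4.4]{WP}. For $\Delta t=O(h)$, at $t=0$ on the annulus of Theorem~\ref{thm:lower},
\[
\frac c{\log(1/h)}\le\phi(x_i)-U_i\le\frac C{\log(1/h)} .
\]
By Theorem~\ref{thm:upper}, no admissible family has a worse order there.

\paragraph{Iterated logarithms.}
The profile $G(p)=p^2(\log\log(e^e+p))^\beta$, $\beta\ge0$, satisfies \eqref{eq:V} exactly when $\beta\le1$. For $\beta=1$ we have $\Lambda(s)\sim s\log s$. The range $s\le1/\eps$ contributes $o(1)$ to $I$, so $A=\log\log N-\log\log(1/\eps_A)+o(1)$. This gives $\eps_A(h)=N^{-e^{-A}+o(1)}$.

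\paragraph{Dependence on the boundary condition.}
The profile $G(p)=p^2\log(e+p)$ satisfies \eqref{eq:N} and violates \eqref{eq:V}. For $H=G(|p|)-V(x)$, the scheme therefore converges on every admissible family in the absorbing square. On the reflecting square it fails to converge to the solution of \eqref{eq:model} on every trapping family. The same failure occurs for every power $p^q/q$ with $q>2$.

\section{Conclusion}

Under the remaining hypotheses of \cite{WP}, the quadratic growth bound can be relaxed to \eqref{eq:V} and no further. Within the quadratic class, those hypotheses guarantee only a logarithmic rate for smooth solutions. Our trapping families pass every rowwise test of signs, moments and obliqueness, because the defect appears only after the copy rows have been substituted into the Laplacian.

The clouds are designed for this purpose, and they use ghosts across the nearest side, as in \cite[Lem.~A.4]{WP}. We make no claim that traps occur on the Sobol clouds computed there. The upper bound is limited to $C^3$ solutions with reflecting walls. We do not decide whether \eqref{eq:N} is necessary when no vertex joins two reflecting sides, and we do not treat the coupled mean field game.

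\appendix

\section{Construction of the trapping families}\label{app:trap}

Let $a=1/n$, and let the \emph{grid} be $a(\mathbb Z+\frac12)^2\cap(0,1)^2$. Take $\kappa=3/5$ and $\gamma_0=1$. Directions are measured counterclockwise from the first axis.

\subsection{Proof of Proposition~\ref{prop:trap}(i) (search rule)}

Take $\delta_i=5a$. Add to the grid the node $x_*=(a/5,a/10)$ and four \emph{satellites}
\[
x_*+\frac a{1000}\,z,\qquad z\in\bigl\{(1,\sqrt2),\ (-1,0),\ (0,-1/\sqrt2),\ (1,-\sqrt2)\bigr\}.
\]
Then $h$ is comparable to $a$, and (T1) holds.

\emph{The satellites are refused.} Their nearest side is the bottom. Seen from a satellite, all grid nodes and their ghosts lie strictly to the right, and the ghosts of the five added nodes lie within $1^\circ$ of the direction $270^\circ$. The first satellite sees the other added nodes in directions between $215.2^\circ$ and $270^\circ$, so its sector $(90^\circ,215^\circ)$ is empty. The other three satellites lie on a line of direction about $144.7^\circ$, and the remaining added nodes lie above that line. For these three, the sector $(145^\circ,269^\circ)$ is empty. All these gaps exceed $120^\circ$.

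\emph{The center is dynamic.} The rays from $x_*$ to the satellites and to $(a/2,5a/2)$ have directions about $54.7^\circ$, $82.9^\circ$, $180^\circ$, $270^\circ$ and $305.3^\circ$, and form a complete fan. The initial stencil of $x_*$ consists of the satellites, on which $(1000/a)^2(\frac12,1,0,\frac12)$ is a Laplacian row. So $x_*$ has type (P), and its Laplacian row is supported on the satellites. It is the nearest dynamic node to each of them, which gives (T2).

\emph{The other nodes.} Grid nodes outside the outermost layer have type (P), with the five-point Laplacian. Consider a node of the outermost layer other than the four corner nodes. Its four diagonal neighbors, two of which are ghosts, give a complete fan and a Laplacian row with weights $1/(2a^2)$ and $2\delta_i\sum_{\mathrm{ghosts}}L_{ij}s_{ij}=5$. So this node is dynamic, and the family is admissible.

Let the fan at $y=(3a/2,3a/2)$ contain the ray to $x_*$. Five-point links join every grid node outside the outermost layer to $y$. A complete fan in that layer has a ray pointing away from the nearest side, and this ray ends at a node of a deeper layer. This proves (T3). \qed

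\subsection{Proof of Proposition~\ref{prop:trap}(ii) (cell rule)}

Fix a large integer $n_0$, independent of $a$, and put $\beta=(n_0+\frac12)a$ and $\varrho=(\beta^2+a^2/4)^{1/2}$. Delete the grid nodes whose smaller coordinate is below $\beta$ and whose larger coordinate is below $8\beta$, except $q_0=(a/2,a/2)$. With $e(\theta)=(\cos\theta,\sin\theta)$, add
\[
x_*=q_0+c_r\varrho\,e(22.5^\circ),\qquad q_1=x_*+c_r\varrho\,e(112.5^\circ),\qquad q_2=x_*+c_r\varrho\,e(-22.5^\circ),
\]
and the satellites $x_*+\frac\varrho{20}e(\theta)$ for $\theta=0^\circ,120^\circ,180^\circ,240^\circ$. Take $\delta_i=40\varrho$. Near the origin the clouds are dilations of one pattern, so (T1) holds. In units of $\varrho$, as $n_0\to\infty$, we have $\beta\to1$, $q_0\to0$ and, to three decimals,
\begin{equation}\label{eq:limit}
x_*\to(1.490,0.617),\qquad q_1\to(0.873,2.108),\qquad q_2\to(2.981,0).
\end{equation}

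\emph{Fill distances.} Every point of $\Omega$ is within $\varrho$ of a node. In $[0,\beta]^2$, use $q_0$ below the antidiagonal and $(\beta,\beta)$ above it. In the rest of the deleted region, use the grid line at distance $\beta$ from the wall. The distance $\varrho$ is attained at $(0,4\beta)$.

Moving a point of a pool ball toward its center by $\varrho$ shows that $h_i\le2\varrho$ for all $i$. If $|x_i|\le10\varrho$, the points within $12\varrho$ of the origin have their nearest node in the pool, and the other points of the pool ball are within $2a$ of the pool. So $h_i=\varrho$ for these nodes.

Thus $20h\le\delta_i\le40h$. The conditions of \cite[Thm.~4.4]{WP} on the family are the cell rule, ghosts across the nearest side, $c_\delta\ge C_r$, $\kappa\ge C_r/c_\delta$, $\gamma_0\le1$, and $\delta_i\ge(1+1/\sin(\pi/48))h_i\approx16.3h_i$ near the wall. They all hold. That theorem asserts that such a family is admissible for small $h$, and this assertion does not involve the Hamiltonian.

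\emph{The satellites are refused.} Their nearest side is the bottom. We show that their cell $j=2$ in \eqref{eq:cells} contains no node or ghost. It suffices to check this with strict inequalities in the limit \eqref{eq:limit}. There the cell lies in $(-\infty,0.93]\times(-\infty,0.06]$ and in $B(0,6)$. This excludes all nodes and ghosts except $q_0$, its ghost, and the ghost of $q_1$. The last of these is seen within $15^\circ$ of the direction $270^\circ$, so it lies outside the cell. The first two tend to the origin. The satellites with $\theta=0^\circ,240^\circ$ have polar angle below $22^\circ$, and those with $\theta=120^\circ,180^\circ$ have modulus below $1.61<c_r$. So the origin lies in none of the four closed cells.

\emph{The center is dynamic.} The cells $j=1,2,3$ of $x_*$ contain $q_1,q_0,q_2$, and the cell $j=0$ contains grid nodes. The initial stencil consists of the satellites. The weights $\frac43(20/\varrho)^2$ at $\theta=0^\circ,120^\circ,240^\circ$ form a Laplacian row on it. So $x_*$ has type (P), and (T2) follows as before.

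\emph{Links.} Each cell contains the closed disc of radius $h_i$ centered on its bisector at distance $(C_r-1)h_i$. Since $(C_r-1)/\sqrt2<2$, these centers lie in $\Omega$ when $\dist(x_i,\partial\Omega)\ge2h_i$, and then each cell contains a pool node. Consider the grid nodes of $(0,\frac12)^2$ that have both coordinates at least $4\varrho$, or both at least $2\varrho$ and modulus at most $10\varrho$. They therefore have type (P), with the five-point Laplacian. Five-point links join them to a grid node $y$ nearest to $(3\varrho,3\varrho)$. The vector $x_*-y$ has length about $2.82\varrho$ and direction about $237.6^\circ$, so we may select it as the ray of $y$ in the cell $j=2$.

Finally, start from a node with $Kh\le|x_i|\le2Kh$ that is within $4\varrho$ of a side, and follow rays that point away from this side. Each ends at a node and increases the distance to the side by at least $a$. After a bounded number of steps we reach the set just described. For large $K$ this path avoids the refused nodes. This proves (T3). \qed

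\section{Proofs of the comparison and error estimates}

\subsection{Comparison under the integral conditions}\label{app:comp}

In this subsection we assume (H1), (H2) and (H4$_\ell$). We also assume either \eqref{eq:V}, or that \eqref{eq:N} holds and no vertex joins two reflecting sides.

\begin{lemma}[A barrier at the excluded set]\label{lem:psi}
There is $\psi\in C^2(\Qc)$, smaller than all values of $g_T$ and $\gx$, such that $F[\psi]\le-1$, $\partial_\nu\psi=0$ on $\Gr\setminus\Gc$, and $\psi\to-\infty$ at $\Sc$.
\end{lemma}

\begin{proof}
We first build a smooth $\Psi\ge2$ on $\Qc$ such that
\begin{equation}\label{eq:Psi}
\Psi\to\infty\text{ at }\Sc,\qquad\partial_\nu\Psi=0\text{ on }\Gr\setminus\Gc,\qquad|\partial_t\Psi+D\Delta\Psi|\le C,\qquad|\nabla\Psi|\le Q(\Psi),
\end{equation}
where, for some $B$, $Q(s)=e^{Bs}$ in the first case and $Q(s)=s^B$ in the second. It is the sum of $2$ and of the following nonnegative terms.

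\emph{First case.} At each vertex take $\chi(r)\log(1/r)$, where $r$ is the distance to the vertex and $\chi$ is a cutoff of small support, equal to $1$ near $0$. Next, let $k(\tau,\cdot)=e^{\tau D\Delta}|\cdot|^{-1}$ on $\mathbb R^2$. This function is smooth and positive on $\{\tau\ge0\}\setminus\{(0,0)\}$, and it is parabolically homogeneous of degree $-1$. So $k$ is comparable to $(|x|+\sqrt\tau)^{-1}$, and $|\nabla k|\le C(|x|+\sqrt\tau)^{-2}$. For each closed exit side $\Gamma$, put
\[
\vartheta(t,x)=\int_\Gamma k(1-t,x-z)\dd z,\qquad d=\dist(x,\Gamma)+\sqrt{1-t}.
\]
Then $\partial_t\vartheta+D\Delta\vartheta=0$, $\vartheta\ge c\log(1/d)-C$ and $|\nabla\vartheta|\le Cd^{-2}$. Moreover, $\vartheta$ is even across the line of $\Gamma$, and near $\Gamma$ the wall lies in this line, by the hypothesis on junctions. Multiply $\vartheta$ by an even cutoff, equal to $1$ near $\Gamma$ and supported close to it. The resulting sum satisfies \eqref{eq:Psi}.

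\emph{Second case.} Replace $\log(1/r)$ by the harmonic function $r^{-1/5}\cos(\theta/5)\ge cr^{-1/5}$. Here $\theta\in[0,2\pi)$ is measured into $\Omega$ from a side at the vertex, the reflecting one if there is one. Replace $|\cdot|^{-1}$ by $|\cdot|^{-3/2}$, so that $\vartheta\ge cd^{-1/2}$ and $|\nabla\vartheta|\le Cd^{-5/2}$. Again \eqref{eq:Psi} holds.

Now define $f(0)=0$ and
\[
f'(s)=\Bigl(1+\frac{C_0}D\int_0^s\ell(Q(s'))\dd s'\Bigr)^{-1},\qquad\text{so that}\qquad Df''=-C_0\,\ell(Q)\,(f')^2 .
\]
For $s\ge1$ we have $f'(s)\ge c/(s\,\ell(Q(s)))$. The substitution $p=Q(s)$ shows that $f(s)\to\infty$, by \eqref{eq:V} in the first case and by \eqref{eq:N} in the second. Put $\psi=-f(\Psi)-M(2-t)$. Since $0<f'\le1$ and $\ell$ is nondecreasing,
\[
F[\psi]\le f'\,(\partial_t\Psi+D\Delta\Psi)+\bigl(Df''+C_0\,\ell(Q(\Psi))(f')^2\bigr)|\nabla\Psi|^2+C_0-M\le C+C_0-M.
\]
A large $M$ gives all the required properties.
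\end{proof}

\begin{lemma}[Attainment of the exit data]\label{lem:exit}
Every subsolution $u$ and every supersolution $v$ satisfy $u\le\gx\le v$ on $[0,1)\times(\Ga\setminus\Gc)$.
\end{lemma}

\begin{proof}
Convexity gives $H\ge-C(1+|p|)$, so $|H|\le C(1+|p|^2\ell(|p|))$. Suppose that $v(t_0,x_0)<\gx(t_0,x_0)$. Take a closed space--time ball of radius $\rho$ about this point that avoids $t=1$, meets only the side of $x_0$, and on which $\gx>v(t_0,x_0)$. Let $q=K(|x-x_0|^2+(t-t_0)^2)$ with $K\rho^2>2\|v\|_\infty$, and let $P=1+\sup|\nabla q|$ over the ball. Solve
\[
\xi''=-B(\xi')^2\ell(2\xi'),\qquad\xi(0)=0,\qquad\xi'(0)=P_1>P,
\]
up to the point $d_1$ at which $\xi'=P$. Let $d$ be the distance to the side. For $B$ large, independently of $P_1$, on $\{d\le d_1\}$ we have
\[
F[-q-\xi(d)]\le D\xi''+C(\xi')^2\ell(2\xi')<0,\qquad F[q+\xi(d)]\ge-D\xi''-C(\xi')^2\ell(2\xi')>0.
\]
By \eqref{eq:N}, $\xi(d_1)=\int_P^{P_1}(Bp\,\ell(2p))^{-1}\dd p$ exceeds $2\|v\|_\infty$ for large $P_1$.

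Minimize $v+q+\xi(d)$ over the part of the ball in $\Qc\cap\{d\le d_1\}$. The minimum is at most $v(t_0,x_0)$, so it is attained neither on the sphere nor on $\{d=d_1\}$. If it is attained on the exit, then $v<\gx$ there. In every case the supersolution property gives $F[-q-\xi(d)]\ge0$, a contradiction. For $u$, maximize $u-q-\xi(d)$ and use the second inequality.
\end{proof}

\begin{proof}[Proof of comparison off the vertices]
Suppose that $u>v$ somewhere in $\Qc$. For $\theta<1$ close to $1$, the function $\Phi=\theta u-v+(1-\theta)\psi$ attains a positive maximum at some $(\hat t,\hat x)\in\Qc$. The terminal inequalities and Lemmas~\ref{lem:psi} and \ref{lem:exit} give $\hat t<1$ and $\hat x\notin\Ga$.

If $\hat x$ lies on a reflecting side, let $d$ be the distance to that side, so that $\nabla d=-\nu$. Otherwise put $d=0$ and $\nu=0$. For $\mu>0$, set
\[
\varpi=|x-\hat x|^4+(t-\hat t)^2,\qquad\hat\psi=\psi+\frac{2\mu d-\varpi}{1-\theta}.
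\]
On a small closed neighborhood of $(\hat t,\hat x)$ in $\Qc$, maximize
\[
\theta u(s,y)+\mu d(y)-v(t,x)-\mu d(x)+(1-\theta)\hat\psi(t,x)-\frac{|x-y|^2+(t-s)^2}{2\eta}.
\]
As $\eta\to0$, the last term tends to zero at the maximizers, and these accumulate at maximizers of $\Phi-\varpi+2\mu d$ \cite[Lem.~3.1]{CIL}. The latter tend to $(\hat t,\hat x)$ as $\mu\to0$. So $F[\hat\psi](t,x)\le-\frac12$ at the maximizers, for small $\mu$ and then small $\eta$.

The test gradients $q_u$ and $q_v$ for $u$ and $v$ satisfy
\[
\theta q_u=\frac{y-x}\eta+\mu\nu,\qquad q_v=\theta q_u+(1-\theta)\nabla\hat\psi .
\]
If $y$ lies on the side, then $\theta\nu\cdot q_u=d(x)/\eta+\mu>0$. If $x$ lies on the side, then $\nu\cdot q_v=-d(y)/\eta-\mu<0$. These strict signs persist for nearby jets, so the relaxed boundary conditions yield the differential inequalities. The theorem on sums \cite[Thm.~3.2]{CIL} provides jets whose penalty parts have a common time slope and spatial Hessians $X\le Y$. Subtracting the inequalities and using the convexity of $H$, we get
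\[
0\le(1-\theta)F[\hat\psi](t,x)+\theta\bigl(H(t,x,q_u)-H(s,y,q_u)\bigr).
\]
By the structure condition, the last term has nonpositive upper limit as $\eta\to0$. This is a contradiction.
\end{proof}

\subsection{A singular radial barrier}\label{app:profile}

Let $G$ be a profile with gauge $\ell$. For $s\in\mathbb R$, put
\[
\mu(s)=\min\{s_+,\ell(e^{s/2})\},\qquad\widetilde\Lambda(s)=\frac1{16D}\int_0^s\int_{s'-1}^{s'}\mu(s'')\dd s''\dd s' .
\]
For $0<\eps\le1$, $0\le\tau\le1$ and $r=|x|>0$, define
\[
J(\tau,s)=\frac{\eps\tau}{1+\eps\tau\widetilde\Lambda(s)},\qquad w(\tau,r)=\int_0^{\log(R/r)}J(\tau,s)\dd s .
\]
Below, $J$ stands for its value at $s=\log(R/r)$. Thus $0\le J\le\eps$ and $\partial_rw=-J/r$. Also $w(0,\cdot)=0$, and $w\le0$ for $r\ge R$.

\begin{lemma}[Properties of the barrier]\label{lem:w}
For all sufficiently small $R$, the following hold for $0<r<R$, with constants independent of $\eps$ and $\tau$.
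\begin{enumerate}
\item[(a)] At radii in $[r/2,2r]$, the spatial derivatives of $w$ of order $j=1,2,3$ are bounded by $CJr^{-j}$.
\item[(b)] $w\le C_*\bigl(I(\eps,\log(1/r))+\sqrt\eps\bigr)$. If $\tau\ge\frac12$ and $r\le R/2$, then $w\ge6\eps R^{1/4}$.
\item[(c)] $\partial_\tau w\le\eps\log(1/r)$, and for every $p\in[0,1]$,
\[
D\Delta w+\frac{D\eps}{16}r^{-7/4}+G\Bigl(p+\frac J{2r}-\eps r^{-3/4}\Bigr)-G(p)\ge\eps\log\frac1r .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $\widetilde\Lambda$ is $C^2$, and both $\widetilde\Lambda'$ and $\widetilde\Lambda''$ lie in $[0,\mu/(16D)]$. Since $\mu$ is bounded below on $[1,\infty)$, we have $\mu\le s_+\le C(1+\widetilde\Lambda)$. Also $J\le1/(1+\widetilde\Lambda)$. From $\partial_sJ=-\widetilde\Lambda'J^2$ we get $|\partial_sJ|+|\partial_s^2J|\le CJ$. In particular, $J$ changes by a bounded factor on unit intervals of $s$. This gives (a).

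(b) For $s\ge4$,
\[
16D\,\widetilde\Lambda(s)\ge\int_0^{s-1}\mu\ge\frac s4\,\mu(s/2)=\min\{s^2/8,\Lambda(s/4)\}.
\]
Hence $J(\tau,s)\le C(1/\eps+\Lambda(s/4))^{-1}+C(1/\eps+s^2)^{-1}$ there, while $J\le\eps$ on $[0,4]$. Integration gives the upper bound. If $\tau\ge\frac12$ and $r\le R/2$, then $w\ge\eps\log2/(2+\widetilde\Lambda(\log2))$, which exceeds $6\eps R^{1/4}$ for small $R$.

(c) The first claim follows from $0\le\partial_\tau J\le\eps$. For the second, let $E$ be the difference of the two values of $G$. We have
\[
D\Delta w=-D\widetilde\Lambda'(s)\frac{J^2}{r^2}\ge-\mu(s)\Bigl(\frac J{4r}\Bigr)^2 .
\]
Suppose first that $J\le4\sqrt\eps\,r^{1/4}$. Then $D\Delta w\ge-\eps r^{-3/2}\log(1/r)$. Also $E\ge-C\eps r^{-3/4}$, because $G$ is nondecreasing and is Lipschitz on $(-\infty,1]$.

Suppose instead that $J>4\sqrt\eps\,r^{1/4}$. Then $J/(4r)\ge\eps r^{-3/4}$. Since $J\le\eps$, we also have $J^2>16Jr^{1/2}$, so $J/(4r)\ge r^{-1/2}\ge e^{s/2}\ge1$. Superadditivity gives
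\[
E\ge G\Bigl(\frac J{4r}\Bigr)\ge\ell(e^{s/2})\Bigl(\frac J{4r}\Bigr)^2\ge-D\Delta w .
\]
In both cases $D\Delta w+E\ge-C\eps r^{-3/2}\log(1/r)$. For small $R$, the term in $r^{-7/4}$ dominates both this error and $\eps\log(1/r)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
Place the origin at the vertex, and take $R$ so small that $B(0,2R)$ meets only its two sides. With $\eps=1$, put
\[
Z(t,x)=3R^{1/4}-r^{1/4}-w(1-t,r).
\]
We have $\Delta r^{1/4}=r^{-7/4}/16$ and $\partial_rZ\ge J/(2r)-r^{-3/4}$. So Lemma~\ref{lem:w}(c), with $p=0$, gives $F[Z]\ge0$ for $0<r<R$. Since $Z$ is radial, $\partial_\nu Z=0$ on both sides. Also $Z>0$ at $t=1$ and near $r=R$. Hence $\min\{0,Z\}$, extended by zero for $r\ge R$, is a supersolution on $\Qc$. By Lemma~\ref{lem:w}(b) it is bounded, since $I(1,\infty)<\infty$, and it is negative for $t\le\frac12$ and $r\le R/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower} (lower error bound)}\label{app:lower}

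Write $H_{i,h}=G_{i,h}-V(x_i)$, where $G_{i,h}[W]=\sup_\alpha\{-(A^\alpha W)_i-G^*(|\alpha|)\}\ge0$. Reflections in the sides through the origin preserve $r=|x|$. Our radial functions are either constant near the other two sides or are not used there, so \eqref{eq:cons} applies to them. Restricting $\alpha$ to nonnegative multiples of $-x_i$ gives, for radial $W$,
\begin{equation}\label{eq:radial}
G_{i,h}[W]\ge G\bigl(W'(r)-ChM_2\bigr).
\end{equation}
A ghost is at least as far from $x_i$ as its source. So (T1) gives
\begin{equation}\label{eq:rates}
\sum_jL_{ij}\le Ch^{-2},\qquad\sum_j\lambda_{ij}\le C|\alpha|h^{-1},
\end{equation}
where we omit a ghost of $x_i$ itself, which contributes nothing to the scheme. Terminal values at copied nodes enter no equation, so we let $U^0$ obey the copy rows. Since $\nabla\phi=0$ at all four corners, $|U^0-\phi|\le Ch^2$.

\emph{Step 1: a one-sided bound.} Let $\bar\phi=\phi_0((r-K_0h)_+)$ with $K_0=C_{\mathrm v}+C_{\mathrm{cl}}$. It satisfies the copy rows, its Hessian is bounded, and $\phi-Ch\le\bar\phi\le\phi$. On $\{r\le\frac14\}$ its Hessian is at most $\frac12\mathrm{Id}$, so $\Delta_h\bar\phi\le1=\Delta\phi$ at dynamic nodes with $r\le\frac15$. At the other dynamic nodes, $\Delta_h\bar\phi\le\Delta\phi+Ch$ by \eqref{eq:cons}. By \eqref{eq:radial}, $G_{i,h}[\bar\phi]\ge G(|\nabla\phi|)-Ch$. Hence $\bar\phi+Ch(1+\tau_k)$ is a discrete supersolution, and
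\begin{equation}\label{eq:above}
U\le\phi+C_1h .
\end{equation}

\emph{Step 2: time differences.} By \eqref{eq:cons} and \eqref{eq:rates}, $\Delta_hU^0$ and $G_{i,h}[U^0]$ are bounded. So $U^0-C\tau_k$ is a discrete subsolution, and $U^1\ge U^0-C\Delta t$. The scheme is autonomous and commutes with the addition of constants. Comparison therefore gives $U^k\ge U^{k-1}-C\Delta t$ for all $k\ge1$.

\emph{Step 3: the defect near the corner.} At $x_*$ we have $\Delta_hU=0$ by (T2), and $V(x_*)=-D+O(h)$. Since $G_{i,h}\ge0$, the scheme gives
\[
U_*^k\le-D\tau_k+Ch .
\]
This proves the second assertion of the theorem. Fix $k_0$ with $\frac14\le\tau_{k_0}\le\frac12$, so that $U_*^k\le-D/5$ for $k\ge k_0$ and small $h$.

Let $x_i=O(h)$ link to $x_j$, and suppose that $U_j^k\le-\gamma$ for some $\gamma>0$ independent of $h$. By \eqref{eq:above}, $Y=(C_1+1)h-U^k$ is nonnegative on the stencil of $x_i$, and $Y_j\ge\gamma$. The scheme, Step 2 and \eqref{eq:rates} give
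\[
Ch^{-2}Y_i+C\ge DL_{ij}\gamma+G_{i,h}[U^k].
\]
If $L_{ij}\ge ch^{-2}$, then $Y_i\ge c\gamma-Ch^2$. If $x_j-x_i$ is a ray, use the control $\alpha=\theta h^{-2}(x_j-x_i)$ with $\theta>0$. It gives
\[
G_{i,h}[U^k]\ge\theta h^{-2}(Y_j-Y_i)-C(1+\theta^2h^{-2}),
\qquad\text{so}\qquad(C+\theta)Y_i\ge\theta\gamma-C\theta^2-Ch^2 .
\]
Take $\theta=\gamma/(2C)$. In either case $U_i^k\le-\gamma'$ for small $h$, with $\gamma'>0$ independent of $h$, $k$ and $\Delta t$. By (T3), for each large $K$ there is therefore $\gamma_K>0$ such that, for small $h$,
\begin{equation}\label{eq:ring}
U_i^k\le-\gamma_K\qquad\text{when }Kh\le|x_i|\le2Kh\text{ and }k\ge k_0 .
\end{equation}

\emph{Step 4: a supersolution on the annulus.} Fix $R\le\frac18$ as in Lemma~\ref{lem:w}. Then fix a large $K\ge R^{-1/2}$. The requirements on $K$ below do not depend on $\eps$. Put
\[
A=\frac{\gamma_K}{2C_*},\qquad\eps=\min\{\eps_A(h),A^2,1\}.
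\]
For small $h$ we have $\eps\ge c\,\eps_A(h)$, and $h/\eps\to0$. Define
\[
Z^k=\phi+C_1h-w(\tau_k-\tau_{k_0},r)-\eps\bigl(r^{1/4}+(h/r)^{1/2}-3R^{1/4}\bigr),
\]
and let $S$ be the set of nodes with $2Kh<r<R$. For large $K$ these nodes are dynamic, and the stencil of a node at radius $r$ lies at radii in $[r/2,2r]$. There $\phi=r^2/4$.

By \eqref{eq:cons} and Lemma~\ref{lem:w}(a), on $S$ we have
\[
-\Delta_hZ^k\ge-\Delta\phi+\Delta w+\frac\eps{16}r^{-7/4}+\frac\eps4h^{1/2}r^{-5/2}-C\eps hr^{-3}.
\]
For large $K$, the last two terms have a nonnegative sum. Next,
\begin{align*}
\partial_rZ^k&=\frac r2+\frac Jr-\frac\eps4r^{-3/4}+\frac\eps2h^{1/2}r^{-3/2},\\
hM_2&\le Ch+C\frac hr\Bigl(\frac Jr+\eps r^{-3/4}+\eps h^{1/2}r^{-3/2}\Bigr).
\end{align*}
For large $K$ and small $h$, \eqref{eq:radial} therefore gives
\[
G_{i,h}[Z^k]\ge G\Bigl(\frac r2+\frac J{2r}-\eps r^{-3/4}\Bigr).
\]
Finally, $(Z^k-Z^{k-1})/\Delta t\ge-\eps\log(1/r)$ and $V=-D\Delta\phi+G(r/2)$. Lemma~\ref{lem:w}(c), with $p=r/2$, now shows that $F_h^{k,i}(Z)\ge0$ on $S$ for $k>k_0$.

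\emph{Step 5: comparison.} For $Kh\le r\le2R$ we have $r^{1/4}+(h/r)^{1/2}\le3R^{1/4}$. So \eqref{eq:above} gives $U\le Z$ at level $k_0$, and at all later levels for $R\le r\le2R$. For $Kh\le r\le2Kh$, Lemma~\ref{lem:w}(b) gives $w\le2C_*A=\gamma_K$, and $U\le Z$ follows from \eqref{eq:ring}. By Lemma~\ref{lem:local}, $U\le Z$ on $S$.

At $t=0$ we have $\tau_k-\tau_{k_0}\ge\frac12$. For $2Kh<r\le R/2$, Lemma~\ref{lem:w}(b) then gives
\[
\phi-U\ge3\eps R^{1/4}-C_1h\ge c\,\eps_A(h).
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main} (growth threshold)}\label{app:nec}

Appendix~\ref{app:comp} proves that (i) implies (ii), and it proves comparison in the additional case under \eqref{eq:N}. Whenever comparison holds, the two half-relaxed limits of Proposition~\ref{prop:WP} coincide on $\Qc$. This gives existence, uniqueness and locally uniform convergence, so (ii) implies (iii).

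Suppose that $\ell$ violates \eqref{eq:V}, and put $G(p)=\int_0^{p_+}q\,\ell(q)\dd q$. This function is convex. For $p>0$, the quotient $G(p)/p^2=\int_0^1s\,\ell(ps)\dd s$ is nondecreasing and lies between $\frac38\ell(p/2)$ and $\frac12\ell(p)$. So $G$ is a profile whose gauge violates \eqref{eq:V}, and both $G(|p|)$ and the Hamiltonian in \eqref{eq:model} satisfy (H4$_\ell$). Proposition~\ref{prop:fail} shows that (ii) fails. Proposition~\ref{prop:trap} and Theorem~\ref{thm:lower} show that (iii) fails. \qed

\subsection{Proof of Theorem~\ref{thm:upper} (upper error bound)}\label{app:upper}

Let $M$ bound $|U-u|$ uniformly. Put $N=\log(1/h)$ and $\eps=\eps_A(h)$, where $A\ge1$ is chosen last. Then $\eps\ge1/N$. We may assume $\eps\le1$, since otherwise the estimate follows from the bound $M$.

\emph{The barrier.} Let $\zeta$ be a smooth probability density supported in $(0,1)$. For $B\ge1$ and $s\ge0$, put
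\[
J_0(s)=\Bigl(\frac1\eps+B\int_0^s\ell(e^{2s'})\dd s'\Bigr)^{-1},\qquad J(s)=\int\zeta(s')J_0(s+s')\dd s' .
\]
Then $J\le\eps$ and $|J'|+|J''|\le C\eps$. Jensen's inequality gives $-J'\ge B\,\ell(e^{2s})J^2$.

Let $r=\dist(x,\Gc)$. Take $R\le\frac13$ so small that the discs of radius $3R$ about the vertices are disjoint and each meets only two sides. Let $\chi$ be a cutoff equal to $1$ on $[0,R]$ and to $0$ beyond $2R$, and set
\[
w(x)=\int_r^\infty\chi(\rho)(1+\sqrt\rho)\,J\bigl(\log(1/\rho)\bigr)\frac{\mathrm{d}\rho}\rho .
\]
Then $\partial_\nu w=0$ and $0\le w\le C\eps(1+|\log r|)$. The derivatives of $w$ of order $j=1,2,3$ are bounded by $C\eps r^{-j}$. For $r\le R$, with $J=J(\log(1/r))$,
\begin{equation}\label{eq:super}
|\nabla w|\le\frac{2J}r,\qquad-\Delta w\ge\frac1{2\sqrt r}\,\frac Jr+B\,\ell(r^{-2})\frac{J^2}{r^2}.
\end{equation}

\emph{The residual.} Let $S$ be the set of nodes with $r>h^{1/4}$. For small $h$ they are dynamic, and each mirror row among them uses a single side. Since $\partial_\nu(u\pm w)=0$, the even extensions of $u\pm w$ across that side have Lipschitz second derivatives, with the same bounds. The errors in \eqref{eq:cons} are therefore at most $Ch^{1/4}\le\eps$ for the Laplacian and $\eps|b|$ for the fan.

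Let $r\le R$, and evaluate $H$ at the time used by the scheme. A maximizing control for $\nabla u$ has bounded drift, so
\[
H_{i,h}[u+w]\ge H(\nabla u)-C_2\Bigl(\eps+\frac Jr\Bigr).
\]
In the other direction,
\[
H_{i,h}[u-w]\le\max_{|q|\le\eps}H(\nabla u-\nabla w+q)\le H(\nabla u)+C_2\Bigl(\eps+\frac Jr+\ell(r^{-2})\frac{J^2}{r^2}\Bigr).
\]
Indeed, if $J/r\le1+\|\nabla u\|_\infty$, we use that $H$ is locally Lipschitz in $p$. Otherwise the argument of $H$ has length at most $3J/r\le r^{-2}$, and we use the growth bound. The constant $C_2$ does not depend on $A$, $B$ or $R$.

Choose $B\ge C_2/D$, and choose $R$ with $D/(2\sqrt R)\ge C_2$. By \eqref{eq:super}, the diffusion absorbs all the terms that contain $J$. For $r\ge R$, the derivatives of $w$ are $O(\eps)$. The time discretization contributes $O(\Delta t)$. Hence, for large $C$, the functions
\[
u(1-\tau_k,\cdot)\pm\bigl(w+C(\eps+\Delta t)\tau_k\bigr)
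\]
are a discrete supersolution and a discrete subsolution on $S$.

\emph{The excised nodes.} We have $J(s)\ge J_0(s+1)\ge B^{-1}(1/\eps+\Lambda(2s+2))^{-1}$. The integrand of $I$ is decreasing and at most $1$. So for $r\le h^{1/4}$,
\[
w\ge\int_{\log(1/R)}^{N/4}J(s)\dd s\ge\frac1{2B}I(\eps,N/2)-C\ge\frac A{4B}-C,
\]
with $C$ independent of $A$. Choose $A$ so that the right-hand side exceeds $M$. The two barriers then enclose $U$ outside $S$ and at level $0$. By Lemma~\ref{lem:local} they enclose it everywhere, which proves the estimate. \qed

\end{document}
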